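# Query complexity of minimizing multi-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-convexity has been used to describe the points at which local methods for training neural networks stop. We determine how much it helps in finding a global minimum. Consider functions of $n$ variables with smoothness $s$, whose largest convex block has $k<n$ variables. Without convexity, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-n/s})$ evaluations. With it, three things happen. First, for $1\le s\le 2$ the cost is $\Theta(\varepsilon^{-(n-k)/s})$, so the largest block is free and the others save nothing. Second, for every $s$ the cost is $O(\varepsilon^{-(n-1)/s})$, which is sharp when $k=1$. Third, the first formula is false for every $s>2$ and every partition into blocks with $k\ge2$. As $s$ grows, multi-convexity saves only one dimension, whatever the block sizes. As the largest block grows, smoothness beyond order two saves nothing. The lower bounds hold for randomized algorithms which may solve any convex sub-problem exactly at unit cost.

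## 1. Introduction

A function is multi-convex if its variables can be grouped into blocks so that it is convex in each block when the others are fixed. Such functions arise in many applications [1, 2]. Rister and Rubin [3] described the training objective of a rectifier network as piecewise multi-convex, with one block per layer, and analyzed convergence to points which no single layer can improve. They suggested that this class is in some respects easier to minimize than general smooth functions. They also showed, using a single neuron, that their guarantees need not give a global minimum. This leaves open how much a better algorithm could gain from the same structure.

We measure the gain in queries. In fixed dimension $n$, minimizing a function of smoothness $s$ to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-n/s})$ queries, while a convex function needs only $O(\log(1/\varepsilon))$ [4, 5]. Global methods for biconvex problems have a long history [6, 7], and there are iteration bounds for reaching stationary points by block methods [8]. We know of no earlier query lower bound for global minimization of multi-convex functions, beyond the one inherited from convex functions.

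The natural algorithm places a grid on the $d=n-k$ variables outside the largest block and solves a convex problem at each grid point. Vavasis used this idea for indefinite quadratic programs [9]. For $s\le2$ it needs $O(\varepsilon^{-d/s}\log(1/\varepsilon))$ queries. We remove the logarithm and prove a matching lower bound, for arbitrary and possibly overlapping index sets. For $s>2$ the grid method stays at the exponent $d/2$. We give a second algorithm with exponent $(n-1)/s$, which is optimal when every block is a single variable.

One might now expect the exponent $d/s$ for all $s$. Our main construction shows that this is wrong. For $s>2$, the minimizers of a multi-convex function can fill a valley which oscillates at several nested scales, and the global minimum can be hidden anywhere along it. For example, with two blocks of sizes $k$ and $1$ the exponent lies between
$$\tfrac12\left(1-(1-2/s)^k\right)\qquad\text{and}\qquad\min\{1/2,\;k/s\}.$$
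For $k=9$ and $s=4$ these are $0.499\ldots$ and $0.5$, whereas $d/s=0.25$. For every partition our two exponents are within a factor of two. Their ratio tends to one as either the smoothness or the largest block grows. We do not determine the exact exponent when $s>2$ and $k\ge 2$.

Several ingredients are borrowed. Hiding a small bump is the classical lower bound technique [4, 5]. That a quadratic penalty across a diagonal makes a smooth function separately convex goes back to Tartar [10]. Our oscillating valley resembles Nesterov's Chebyshev–Rosenbrock function [11]. What is new in it is a choice of weights and wavelengths that keeps the function both multi-convex and uniformly smooth.

## 2. Preliminary material

We first fix the function class and the model of computation. The domain is the unit cube in $\mathbb R^n$, and $f^*$ denotes the minimum of $f$.

**Definition 2.1** ([3]). Let $\mathcal I$ be a collection of index sets, called **blocks**, covering $\{1,\dots,n\}$. A **cross-section** is obtained by fixing all variables outside one block. A function is **multi-convex** if it is convex on every cross-section.

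Throughout, $k=\max_{I\in\mathcal I}|I|<n$ and $d=n-k$. A multi-convex function is in particular convex in each single variable.

**Definition 2.2.** For real $s\ge1$, let $q=\lceil s\rceil-1$ and $\bar s=\min(s,2)$. Let $\|f\|_s$ be the least number bounding all partial derivatives of $f$ of orders $0,\dots,q$, as well as the $(s-q)$-Hölder constants of those of order $q$. The class $\mathcal F$ consists of the multi-convex functions with $\|f\|_s\le1$.

Thus $s=1$ gives Lipschitz functions and $s=2$ gives Lipschitz gradients.

**Definition 2.3.** A **value query** returns $f(z)$ at a chosen point. A **local query** returns the germ of $f$ at that point, and so all of its derivatives. An **exact solve** returns a minimizer of $f$ on a chosen cross-section. The task is to output $z$ with $f(z)\le f^*+\varepsilon$, for every $f\in\mathcal F$.

We write $T_{\rm val}(\varepsilon)$ for the least worst-case number of queries of a deterministic algorithm using only values. We write $T_{\rm all}(\varepsilon)$ for the same quantity when all three kinds of query are allowed, and the algorithm is randomized with success probability at least $2/3$.

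Clearly $T_{\rm all}\le T_{\rm val}$. We bound $T_{\rm val}$ from above and $T_{\rm all}$ from below. The stronger model includes gradient descent and the iterated convex optimization of [3], with any rule for restarting. Computation between queries is free. Unless stated otherwise, constants may depend on $n$ and $s$.

We use three standard facts.

**(F1)** If $\|f\|_s\le1$, then on a cube of side $\delta$ its Taylor polynomial $p$ of degree $q$ satisfies $|f-p|\le C\delta^s$. For $s>1$ we also have $|\nabla f-\nabla p|\le C\delta^{s-1}$. By interpolation, $O(1)$ values determine $f$ on the cube to within $C_0\delta^s$.

**(F2)** Let $0<w\le1$. If the $l$-th derivative of $g$ has operator norm at most $Kw^{s-l}$ for $0\le l\le q+1$, then $\|g\|_s\le2K$.

**(F3)** Let $p$ be a polynomial of degree at most $q$. On an interval of length $\rho$, Markov's inequality gives $\max|p'|\le2q^2\rho^{-1}\max|p|$. On a cube $Q$, we have $\max_Q|p|\le C\sup_V|p|$ for every measurable $V\subseteq Q$ with at least half the volume of $Q$ [12].

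## 3. Eliminating the largest block

Our first algorithm is the grid method, modified to reuse work between neighboring grid points.

**Theorem 3.1.** $T_{\rm val}(\varepsilon)=O(\varepsilon^{-d/\bar s})$.

The proof rests on a lemma about following a slowly changing convex function.

**Lemma 3.2.** Fix $\kappa\ge1$ and $0<\eta\le1/2$. Let $g_0,g_1,\dots$ be positive continuous convex functions on $Y=[0,1]^k$, with $g_0$ constant and $\kappa^{-1}g_{i-1}\le g_i\le\kappa g_{i-1}$. Then we can successively find points $y_i$ with $g_i(y_i)\le(1+\eta)\min g_i$, using at most $C(k,\kappa,\eta)$ values of each $g_i$.

*Proof.* Say that a nondegenerate simplex $\Delta\subseteq Y$ *fits* $g$ if

1. $g\le3\min g$ on $\Delta$, and
2. every point with $g\le2\min g$ has barycentric coordinates in $[-3,3]$ with respect to $\Delta$.

If a simplex has maximum volume among those with vertices in a given set, every point of that set has barycentric coordinates in $[-1,1]$. Hence a largest simplex in $Y$ fits $g_0$.

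Suppose $\Delta$ fits $g=g_{i-1}$, and put $g'=g_i$. Let $\mu,\mu'$ be their minima, and let $K=\{g'\le2\mu'\}$. We use affine coordinates in which $\Delta$ is a fixed standard simplex.

We first bound $K$ from outside. Let $u$ minimize $g$. For $y\in K$ we have $g(y)\le2\kappa^2\mu$, so $g\le2\mu$ at $u+(y-u)/(2\kappa^2)$. By condition 2, the barycentric coordinates of $y$ are at most $15\kappa^2$ in absolute value.

Next we bound $K$ from inside. We have $g'\le3\kappa^2\mu'$ on $\Delta$. Shrinking $\Delta$ toward a minimizer of $g'$ by the factor $\eta/(3\kappa^2)$ gives a simplex on which $g'\le(1+\eta)\mu'$. This simplex contains a ball with some center $u'$ and radius $a=a(k,\kappa,\eta)>0$.

Take a cubic lattice whose cells have diameter $a/2$. Evaluate $g'$ at all lattice points of $Y$ with barycentric coordinates bounded by $15\kappa^2$. There are at most $C(k,\kappa,\eta)$ of them. One lies in the ball, so the least value $w$ found is at most $(1+\eta)\mu'$. This gives $y_i$.

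Let $G$ be the set of evaluated points with value at most $2w$. It contains every lattice point of $K$. Let $\Delta'$ be a largest simplex with vertices in $G$. Condition 1 holds for $\Delta'$ because $2w\le3\mu'$.

For $y\in K$, the ball of radius $a/2$ about $(y+u')/2$ lies in $K$. Its center therefore lies in a lattice cell contained in $K$, and so in the convex hull of $G$. The same is true of $u'$. Thus $\Delta'$ is nondegenerate, and $y=2\cdot\frac{y+u'}2-u'$ has barycentric coordinates in $[-3,3]$. So $\Delta'$ fits $g'$. ∎

*Proof of Theorem 3.1.* Write $z=(x,y)$, where $y$ is a largest block and $x\in[0,1]^d$. For $\delta=2^{-i}$, let $\Gamma$ be the grid of spacing $\delta$ in $[0,1]^d$. On each grid cell, $f(\cdot,y)$ is within $O(\delta^{\bar s})$ of an affine function, and an affine function is minimized at a vertex. Hence
$$\min_{x\in\Gamma}\min_yf(x,y)\le f^*+C_1\delta^{\bar s},\tag{1}$$
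where $C_1$ depends only on $d$.

Let $B=C_1+2$. For $\delta=1,\frac12,\frac14,\dots$ we find a point of value at most $f^*+B\delta^{\bar s}$. Any point will do for $\delta=1$. Given the value $\hat f$ found at scale $2\delta$, define
$$g_x(y)=f(x,y)-\hat f+B(2\delta)^{\bar s}+\delta^{\bar s}.$$
These convex functions satisfy $\delta^{\bar s}\le g_x\le C$. If both points $x\pm\delta e_1$ lie in the cube, smoothness gives
$$g_{x+\delta e_1}+g_{x-\delta e_1}\le2g_x+C\delta^{\bar s}\le(2+C)g_x.$$
Both terms on the left are positive. So along a grid line parallel to $e_1$, the functions at consecutive interior points are within a constant factor of each other.

We can also reach any $g_x$ from a constant function in $O(\log(1/\delta))$ steps of bounded ratio, through
$$1,\quad g_x+1,\quad g_x+\tfrac12,\quad\dots,\quad g_x+2^{-l},\quad g_x,$$
where $2^{-l}\le\delta^{\bar s}$. On each grid line, do this at the two endpoints and at the first interior point, and then walk along the interior. By Lemma 3.2 we minimize every $g_x$ on the line to within a factor $1+\eta$, using $O(1/\delta)$ values. The whole grid costs $O(\delta^{-d})$.

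At the grid point attaining (1) we have $\min g_x\le(C_1+4B+1)\delta^{\bar s}$. Taking $\eta=1/(C_1+4B+1)$, the best value found is at most $f^*+(C_1+1)\delta^{\bar s}$, as required. We stop when $B\delta^{\bar s}\le\varepsilon$. The costs form a geometric series. ∎

## 4. Eliminating a single variable

Theorem 3.1 does not improve beyond $s=2$, because $\min_yf(x,y)$ need not be smooth in $x$. We now show that one dimension can be saved at every order of smoothness.

**Theorem 4.1.** $T_{\rm val}(\varepsilon)=O(\varepsilon^{-(n-1)/s})$.

By Theorem 3.1 we may assume $s>2$. Put $u=f-f^*$, and for $\delta=2^{-i}$ divide the domain into cubes of side $\delta$. The following lemma says that in most cubes, $u$ is small everywhere once it is small somewhere. Its first step is a one-sided variant of Glaeser's inequality [13].

**Lemma 4.2.** There is a constant $C_2$ such that all but $O(\delta^{1-n})$ of the cubes $Q$ satisfy
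$$\max_Qu\le2\min_Qu+C_2\delta^s.\tag{2}$$

*Proof.* Let $\rho=\Lambda\delta$, with a constant $\Lambda$ chosen below. Let $\varphi$ be the restriction of $u$ to a coordinate line, and let $t_0$ minimize $\varphi$. Suppose $|t-t_0|\ge\rho$. By convexity, $0\le\varphi\le\varphi(t)$ on the interval of length $\rho$ leading from $t$ toward $t_0$. The Taylor polynomial at $t$ is bounded there by $\varphi(t)+\rho^s$. Markov's inequality gives
$$|\varphi'(t)|\le2q^2(\varphi(t)+\rho^s)/\rho.$$

Let $U$ be the set of points at which this inequality fails in some coordinate direction. By Fubini's theorem, $U$ has volume at most $2n\rho$. It therefore covers more than half of at most $4n\Lambda\delta^{1-n}$ cubes.

Let $Q$ be any other cube, let $M=\max_Qu$, and let $p$ be a Taylor polynomial of $u$ on $Q$. By (F1), each partial derivative of $p$ is bounded on $Q\setminus U$ by a constant times $(M+\rho^s)/\rho+\delta^{s-1}$. By (F3) the same holds on all of $Q$, and by (F1) it then holds for the derivatives of $u$. Thus
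$$M-\min_Qu\le C_3\left(M/\Lambda+(\Lambda^{s-1}+1)\delta^s\right),$$
with $C_3$ independent of $\Lambda$. Choose $\Lambda=2C_3$. ∎

We call a cube **exceptional** if it violates (2). The algorithm does not need to identify these cubes.

*Proof of Theorem 4.1.* Write $z=(x,t)$ with $t\in[0,1]$, and let $v(x)=\min_tf(x,t)$. We work in rounds $\delta=1,\frac12,\frac14,\dots$, and put $E=C_0\delta^s$. By (F1), we can *open* a cube with $O(1)$ queries, obtaining an approximation $\tilde f$ on it with $|\tilde f-f|\le E$. Points on shared faces are assigned to cubes by the usual half-open convention.

We run a comparison search, in the manner of [14], on every line $\{x\}\times[0,1]$ at once. A cube is opened when some line first needs it. Although there are infinitely many lines, the cost of a round is proportional to the number of cubes opened.

*The search.* Each line keeps a mesh $h$, which is a power of $1/2$, and an interval $[a,b]$ with $a,b\in h\mathbb Z$ and $b-a\in\{4h,5h,6h\}$. Initially $[a,b]=[0,1]$ and $h=1/4$. The multiples of $h$ in $(a,b)$ are its *probes*.

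While two probes satisfy $\tilde f(x,t)>\tilde f(x,t')+3E$, cut the interval at $t$ and keep the part containing $t'$. At least two mesh cells remain. If fewer than four remain, halve $h$. The loop stops at the latest when $4h\le E$, since $|\partial_tf|\le1$.

At a cut we have $f(x,t)>f(x,t')+E$. By convexity, and because $E$ decreases between rounds, we always have
$$\{t:f(x,t)\le v(x)+E\}\subseteq[a,b].\tag{3}$$

When the loop stops, the true values at the probes differ by at most $5E$. Every mesh cell has, on at least one side, two consecutive probes beginning at its endpoint. Extrapolating from these by convexity shows that every probe has value at most $v(x)+10E$. Let $\tilde v(x)$ be the value of $\tilde f$ at the first probe, so that $v(x)-E\le\tilde v(x)\le v(x)+11E$.

End the round by discarding the lines with $\tilde v(x)>\inf\tilde v+12E$, where the infimum is over the lines still in use. A line through a global minimizer is never discarded. Every surviving line has $v(x)\le f^*+24E$, so its probes have value at most $f^*+34E$. Once $34E\le\varepsilon$, output one of these probes.

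*The cost of a round.* Consider a round after the first, and put $A=34\cdot2^s$. Call a cube *flat* if it is not exceptional and contains a point with $u\le AE$. By (2), we have $u\le A'E$ throughout a flat cube, for a constant $A'\ge A$. For a line in use, define the intervals
$$L(x)=\{t:u(x,t)\le AE\},\qquad L'(x)=\{t:u(x,t)\le A'E\}.$$

The probes inherited from the previous round lie in $L(x)$, and there are at least three of them. Shrinking $L'(x)$ by the factor $1/A'$ toward a minimizer of the line places it inside the set in (3). Hence every mesh $h$ used on this line in this round satisfies
$$2h\le|L(x)|\le|L'(x)|\le6A'h.\tag{4}$$
Both $[a,b]$ and $L(x)$ contain that minimizer. So each probe of mesh $h$ is within $O(h)$ of every point of $L'(x)$.

Fix a column of cubes in the $t$ direction, and suppose it has $X$ exceptional cubes. We claim that $O(1+X)$ of its cubes are opened.

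Suppose first that the column has a flat cube. Let $J$ be the smallest interval containing the $t$-ranges of all its flat cubes, so $|J|\ge\delta$. By convexity, $J\subseteq L'(x)$ for every line in the column. Also $L(x)$ is covered by $J$ and the $t$-ranges of the exceptional cubes. By (4),
$$|J|/(6A')\le h\le(1+X)|J|.$$
This allows $O(1+\log(1+X))$ values of $h$. For each of them, only $O(1)$ multiples of $h$ are within $O(h)$ of the left end of $J$. The claim follows in this case.

Suppose now that the column has no flat cube. Then each $L(x)$ is covered by the $t$-ranges of the exceptional cubes. Probes with $h\le\delta$ are within $O(\delta)$ of these cubes, so they open $O(X)$ cubes. If $h>\delta$, then by (4) the interval $L(x)$ contains a whole cell of $h\mathbb Z$. At most $X\delta/h$ such cells are covered by exceptional cubes, so there are $O(X\delta/h)$ possible probes of mesh $h$. Summing over $h=2\delta,4\delta,\dots$ gives $O(X)$.

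There are $\delta^{1-n}$ columns, so by Lemma 4.2 the round costs $O(\delta^{1-n})$. Since $n\ge2$, the total is dominated by the last round, where $\delta=\Theta(\varepsilon^{1/s})$. ∎

## 5. Straight valleys

We turn to lower bounds, and translate the domain to $[-\frac12,\frac12]^n$.

**Theorem 5.1.** For every $\mathcal I$ and every $s\ge1$, we have $T_{\rm all}(\varepsilon)=\Omega(\varepsilon^{-d/s})$.

We first isolate the hiding argument, which is used again in the next section. A *block Hessian* is the principal submatrix of the Hessian indexed by a block.

**Lemma 5.2.** Let $0<a,\rho\le1$. Let $f_0\ge0$ be infinitely differentiable, with $\|f_0\|_s\le K$ and with positive definite block Hessians throughout the cube. Let $P$ be a set of zeros of $f_0$ at pairwise distances at least $3\rho$. Suppose that within distance $\rho$ of $P$, all block Hessians have eigenvalues at least $a\rho^{s-2}$. Then
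$$T_{\rm all}(ca\rho^s)\ge\tfrac23|P|-1,$$
where $c\in(0,1]$ depends only on $s$ and $K$.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and let $\psi(z)=\chi(|z|^2)$. The derivatives of $\psi$ have operator norms bounded independently of $n$. For $p\in P$ put
$$f_p(z)=f_0(z)-c_0a\rho^s\,\psi\big((z-p)/\rho\big).$$
Choose the absolute constant $c_0$ so that the subtracted term has Hessian norm at most $a\rho^{s-2}/2$. Then $f_p$ is strictly convex on every cross-section.

By (F2), dividing $f_0$ and all the $f_p$ by one constant, depending only on $s$ and $K$, places them in $\mathcal F$. We have $f_p(p)=-c_0a\rho^s$, while $f_p=f_0\ge0$ outside the closed ball $B_p$ of radius $\rho$ about $p$. For suitable $c$, a successful output for $f_p$ must therefore lie in $B_p$.

Fix the random choices of an algorithm making at most $T$ queries, and run it on $f_0$. Mark the point of each value or local query, the point returned by each exact solve, and the output. This gives at most $T+1$ marks.

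If $B_p$ has no mark, the run on $f_p$ is identical. This is clear for value and local queries. The point returned by an exact solve on $f_0$ has a neighborhood in which $f_p=f_0$. It is thus a local minimizer of $f_p$ on the cross-section, and by strict convexity it is the unique minimizer.

The balls are disjoint, so the algorithm succeeds for at most $T+1$ values of $p$. Averaging over its random choices gives $T+1\ge\frac23|P|$. ∎

*Proof of Theorem 5.1.* Let $A$ be a $k\times n$ matrix in which any $k$ columns are independent, such as a Vandermonde matrix. Define
$$f_0(z)=\phi(Az),\qquad\phi(u)=(\rho^2+|u|^2)^{\bar s/2}-\rho^{\bar s}.$$

We check that $\|f_0\|_s$ is bounded independently of $\rho$. For $s\ge2$ the function is the fixed quadratic $|Az|^2$. For $s<2$ we have $|\nabla\phi(u)|\le s|u|^{s-1}$ and $\|\nabla^2\phi(u)\|\le s|u|^{s-2}$. The first bound settles $s=1$. For $1<s<2$, use the first bound when $|u-u'|\ge|u|/2$ and the second otherwise, to get $|\nabla\phi(u)-\nabla\phi(u')|\le C|u-u'|^{s-1}$.

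The least eigenvalue of $\nabla^2\phi(u)$ is
$$\bar s\,(\rho^2+|u|^2)^{\bar s/2-2}\left(\rho^2+(\bar s-1)|u|^2\right).$$
It is positive everywhere, and it is $\Omega(\rho^{\bar s-2})$ when $|u|\le\|A\|\rho$. Note that $\rho^{\bar s-2}\ge\rho^{s-2}$, and that $A$ is injective on the variables of each block. So the Hessian conditions of Lemma 5.2 hold for any $P\subseteq\ker A$, with $a$ a constant.

The kernel has dimension $d$, so it contains $\Omega(\rho^{-d})$ points of the cube at pairwise distances at least $3\rho$. Apply the lemma with $\varepsilon=ca\rho^s$. ∎

Together with Theorems 3.1 and 4.1, this settles two cases up to constant factors.

**Corollary 5.3.** If $1\le s\le2$, or if $k=1$, then both $T_{\rm val}(\varepsilon)$ and $T_{\rm all}(\varepsilon)$ are $\Theta(\varepsilon^{-(n-k)/s})$.

## 6. Oscillating valleys

For $s>2$ the preceding valley is much steeper than necessary. Its walls have constant curvature, while Lemma 5.2 asks only for curvature of order $\rho^{s-2}$. A shallower valley can bend rapidly and remain smooth. Bending creates negative curvature, but this can be absorbed by a steeper wall in another direction. That wall can in turn bend more slowly, and so on.

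From now on let $s>2$ and $r=1-2/s$, and let $\mathcal I$ be a partition into $m$ blocks. Note that $2\le m\le d+1$.

Write the variables of each block in a column, and align the columns at the top. The resulting array has $k$ rows, and no row contains two variables of the same block. Number the variables $z_1,\dots,z_n$ row by row. The first row has at least two entries, so for $2\le j\le k$ the variable $z_j$ lies above row $j$.

We call the row containing $z_j$ the **parent** of row $j$, and call row $j$ its **child**. The **level** $\lambda_j$ of row $j$ is $1$ if it has no child. Otherwise it is one more than the largest level of a child. Define
$$\beta=\frac1s\Big(d+\sum_{j=2}^kr^{\lambda_j}\Big).\tag{5}$$

**Theorem 6.1.** There is a constant $C$, depending only on $s$ and $d$, such that
$$T_{\rm all}(\varepsilon)\ge C^{-k}\varepsilon^{-\beta}-1\qquad\text{for }0<\varepsilon\le C^{-k}.$$

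*Proof.* Let $z_{(j)}$ be the vector of variables in row $j$, and let $\sigma_j$ be their sum. For $0<\delta\le1$ put
$$w_j=\delta^{\,r^{\lambda_j}},\qquad\theta_j=\frac{2\pi m}{w_j},\qquad\mu_j=\tau^jw_j^s,\qquad\tau=\frac1{2(5m+2)(2\pi m)^2},$$
and define
$$f_0(z)=\mu_1\sigma_1^2+\sum_{j=2}^k\mu_j\big(\sigma_j-\sin(\theta_jz_j)\big)^2.\tag{6}$$
Note that $\delta\le\delta^r\le w_j\le1$. We verify the hypotheses of Lemma 5.2.

*Smoothness.* The $l$-th derivative of the $j$-th term has norm at most $C(m,l)\tau^jw_j^{s-l}$. By (F2), $\|f_0\|_s$ is bounded in terms of $s$ and $m$.

*Convexity.* Let row $i$ be the parent of row $j$. Then $i<j$ and $\lambda_i\ge\lambda_j+1$, so $w_j^{s-2}=(w_j^r)^s\le w_i^s$. Therefore
$$(5m+2)\,\mu_j\theta_j^2\le\mu_i/2.\tag{7}$$

Consider the quadratic form
$$b(z)=\sum_{j=1}^k\mu_j\big(\sigma_j^2-|z_{(j)}|^2\big).$$
It contains only products of variables from different blocks, so its block Hessians vanish. We have $f_0-b=\mu_1|z_{(1)}|^2+\sum_{j\ge2}\mu_jH_j$, where
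$$H_j=|z_{(j)}|^2-2\sigma_j\sin(\theta_jz_j)+\sin^2(\theta_jz_j).$$
Since $|\sigma_j|\le m/2$ on the cube, the second derivative of $H_j$ in any direction $v\in\mathbb R^n$ is at least
$$2|v_{(j)}|^2-4\sqrt m\,|v_{(j)}|\,\theta_j|v_j|-(m+2)\theta_j^2v_j^2\;\ge\;|v_{(j)}|^2-(5m+2)\theta_j^2v_j^2.$$

Multiply by $\mu_j$ and sum. The entry $v_j$ belongs to the parent of row $j$, and it occurs in only one negative term. By (7), the negative terms total at most $\frac12\sum_i\mu_i|v_{(i)}|^2$. Hence
$$v^{T}\,\nabla^2(f_0-b)\,v\;\ge\;\frac12\sum_{j=1}^k\mu_j|v_{(j)}|^2\;\ge\;\frac12\tau^k\delta^{s-2}|v|^2.\tag{8}$$
The block Hessians of $f_0$ satisfy the same bound.

*Zeros.* Let $W=[-\frac1{2m},\frac1{2m}]$. Choose each of $z_{k+1},\dots,z_n$ from a grid of spacing $\delta/m$ in $W$. There are at least $\delta^{-d}$ choices.

Next take $j=k,k-1,\dots,2$ in turn. Every variable in row $j$ has index greater than $j$, so $\sigma_j$ is already determined, and $|\sigma_j|\le1/2$. Choose $z_j\in W$ with
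$$\theta_jz_j\in\arcsin\sigma_j+2\pi\mathbb Z.$$
The solutions have spacing $w_j/m\ge\delta/m$, and at least $\lfloor1/w_j\rfloor\ge1/(2w_j)$ of them lie in $W$. Finally choose $z_1$ so that $\sigma_1=0$, which gives $|z_1|\le1/2$.

This produces a set $P$ of zeros of $f_0$ with
$$|P|\ge2^{-k}\delta^{-d}\prod_{j=2}^kw_j^{-1}=2^{-k}\delta^{-s\beta}.$$
Any two of them differ by at least $\delta/m$ at the first choice where they disagree.

Apply Lemma 5.2 with $\rho=\delta/(3m)$ and $a=\tau^k/2$. The resulting accuracy is $c_1\tau^k\delta^s$, where $c_1\le1$ depends only on $s$ and $m$. For $\varepsilon\le c_1\tau^k$ we can choose $\delta$ to make this equal to $\varepsilon$. Then
$$T_{\rm all}(\varepsilon)\ge\tfrac23\,2^{-k}\big(c_1\tau^k/\varepsilon\big)^\beta-1.$$
Letting $\varepsilon\to0$ and comparing with Theorem 3.1 shows that $\beta\le d/2$. Since $m\le d+1$, the constants have the stated form. ∎

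The smallest example has blocks $\{z_1,z_3\}$ and $\{z_2\}$. Here (6) reads
$$f_0=\mu_1(z_1+z_2)^2+\mu_2\big(z_3-\sin(\theta_2z_2)\big)^2.$$
For $s=4$ its valley has length of order $\delta^{-1/2}$, and so has room for about $\delta^{-3/2}$ bumps of depth about $\delta^4$. Thus $\beta=3/8$, compared with $d/s=1/4$. More generally, blocks of sizes $k$ and $1$ give $\lambda_j=k-j+1$ and $\beta=(1-r^k)/2$.

We now compare $\beta$ with the exponent $\alpha=\min\{d/2,\,(n-1)/s\}$ achieved by our algorithms.

**Theorem 6.2.** For every $s>2$ and every partition, the following hold.

1. If $k\ge2$ then $\beta>d/s$. For a fixed partition, $s\beta\to n-1$ as $s\to\infty$.
2. $\beta\ge\frac d2\left(1-r^{\lfloor k/d\rfloor}\right)$.
3. $\alpha/2\le\beta\le\alpha$.

*Proof.* The first statement follows from (5), since the levels do not depend on $s$ and $r\to1$.

For the second, let $p=\lfloor k/d\rfloor$. We may assume $p\ge1$. For $j>d$, row $j$ consists of the single variable $z_{j+d}$. Its only possible child is row $j+d$, so $\lambda_j=\lfloor(k-j)/d\rfloor+1$. The last $(p-1)d$ rows thus include $d$ rows of each level $1,\dots,p-1$. Hence
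$$\beta\ge\frac ds\left(1+r+\dots+r^{p-1}\right)=\frac d2(1-r^p).$$

For the third, $\beta\le\alpha$ follows from Theorems 3.1, 4.1 and 6.1. Put $\gamma=d/(n-1)$. If $\gamma>1/2$, then $\beta\ge d/s\ge\alpha/2$. So assume $\gamma\le1/2$.

The rows above row $j\ge2$ contain at least $j-1+\min(d,j-1)$ variables. Thus any child $j'$ of row $j$ satisfies $j'\ge j+\min(d,j-1)$, which gives
$$j-1\le\max\{j'-1-d,\;(j'-1)/2\}\le(1-\gamma)(j'-1).$$
Also $k-1=(1-\gamma)(n-1)$. Following a chain of children shows that $\lambda_j\ge l$ implies $j-1\le(1-\gamma)^l(n-1)$. So at most $(1-\gamma)^l(n-1)$ of the rows $2,\dots,k$ have level at least $l$. Therefore
$$s\beta=n-1-\sum_{j=2}^k(1-r^{\lambda_j})\ge(n-1)\Big(1-(1-r)\sum_{l\ge1}r^{l-1}(1-\gamma)^l\Big)=\frac d{1-r(1-\gamma)}.$$
The denominator is at most $2/s+\gamma$. It follows that $1/\beta\le2/d+s/(n-1)\le2/\alpha$. ∎

The second statement shows that a very modest block is enough to cancel the benefit of higher smoothness.

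**Corollary 6.3.** Fix $d$ and $s>2$. For small $\varepsilon$, consider any partition with $k=d\lceil\frac s2\log\log(1/\varepsilon)\rceil$ and $n=k+d$. Then
$$\frac{\varepsilon^{-d/2}}{\log^C(1/\varepsilon)}\le T_{\rm all}(\varepsilon)\le C\varepsilon^{-d/2},$$
where $C$ depends only on $s$ and $d$.

*Proof.* We have $r^{k/d}\le1/\log(1/\varepsilon)$, so Theorem 6.2 gives $\varepsilon^{-\beta}\ge e^{-d/2}\varepsilon^{-d/2}$. The factor $C^k$ in Theorem 6.1 is at most a fixed power of $\log(1/\varepsilon)$. This proves the lower bound. For the upper bound, make one exact solve and one value query at each point of the grid in (1). ∎

## 7. Neural networks

Network objectives form only part of the multi-convex class, so one might hope that they avoid these examples. In [3], a network is a composition of layers followed by a convex differentiable loss. Each layer is piecewise affine in its input and, separately, in its parameters. The examples of Section 6 have this form.

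**Theorem 7.1.** On the parameter cube, each hard function $f_p$ used for Theorem 6.1 is the training objective of a network with $m$ affine layers and one training example. The parameters of layer $l$ are the variables of block $l$. The loss is smooth, and convex on a convex set containing all outputs of the network.

*Proof.* By (8) and the choice of $c_0$ in Lemma 5.2, the function $f_p-b$ is convex in all variables jointly. Let $z^l$ denote block $l$. Write $b=\sum_lb_l$, where $b_l$ collects the products of a variable in block $l$ with a variable in an earlier block. Define layer $l$ by
$$(z^1,\dots,z^{l-1},t)\mapsto\big(z^1,\dots,z^l,\;t+b_l(z^1,\dots,z^l)\big).$$
This map is affine in its input for fixed $z^l$, and affine in $z^l$ for fixed input. On the input $t=0$ the network outputs $(z,b(z))$. Regard $p$ as the label, and take the loss to be $(f_p-b)(z)+t$. The objective is then $f_p$. ∎

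The lower bound therefore appears already within a single piece. The loss is designed for the purpose, however. The theorem says nothing specific about the squared error, or about algorithms which read the training data directly.

## 8. Conclusion

We measured the value of multi-convexity for global minimization. Up to second-order smoothness, it removes exactly the variables of the largest block from the exponent, and exact solvers for the convex sub-problems give no further gain. At higher smoothness it always removes at least one variable. For blocks forming a partition, the saving tends to exactly one variable as the smoothness grows.

For $s>2$ and $k\ge2$ a gap remains between $\beta$ and $\alpha$, and we do not claim that either is exact. The smallest open case has three variables, where for $s=4$ the exponent lies between $3/8$ and $1/2$. It also remains to decide which overlapping collections of blocks admit oscillating valleys.
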